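# A SHORT PROOF OF THE ORACLE INEQUALITY FOR CONSTRAINED LAGUERRE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Dion proved an oracle inequality for a Laguerre projection estimator which is corrected to satisfy $s(0)=c$ and whose dimension is selected by penalization. We give a proof in a few lines, which lowers the leading constant from $2$ to $3/2$. It introduces one auxiliary function and uses only Pythagoras' theorem, a weighted triangle inequality and a second moment computation. The assumptions are those used in the original proof: unbiased coefficients, a summable Laguerre expansion, and a penalty dominating the stochastic error at the selected dimension. For the multiplicative noise model, we also check the penalty conditions without Talagrand's inequality, assuming two moments for density estimation and four for survival function estimation.

**Keywords.** Constrained estimator, Laguerre basis, model selection, oracle inequality

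**AMS Classification.** 62G05, 62G07

## 1. Introduction

The value at the origin of a function on $\mathbb R^+$ is often known before any data are seen: a survival function starts at $1$, and many lifetime densities start at $0$. Comte and Dion (2017) correct a Laguerre projection estimator $\widehat s_m$ of such a function $s$ into an estimator $\widetilde s_m$ with the prescribed value. They then select a dimension $\widetilde m$ by adding a term to the usual penalty. Their main result, Theorem 2.5, is the inequality

$$
\mathbb E\|\widetilde s_{\widetilde m}-s\|^2\le 2\inf_{m\in\mathcal M_n}\Big\{3\,\mathbb E\|\widehat s_m-s\|^2+B_m+6\,\mathrm{pen}_1(m)\Big\}+C'''\,\frac{\log^a(n)}{n},\tag{1.1}
$$

where $B_m$ is the bias caused by the constraint. The notation and assumptions are recalled in Section 2.

Their proof adapts the minimum contrast method of Birgé and Massart (2001), see also Massart (2007). The contrast is split into a loss and an empirical process. A cross term is bounded by a supremum over a unit ball, and part of it is absorbed into the left-hand side. This gives an oracle inequality for the intermediate estimator $\widehat s_{\widetilde m}$, in which a negative penalty term has to be kept. That term finally pays for the transfer from $\widehat s_{\widetilde m}$ to $\widetilde s_{\widetilde m}$.

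We replace these steps by one observation. Let $g$ be the function whose first $m\vee\widetilde m$ coefficients are the estimated ones and whose other coefficients are those of $s$. The selection rule says that $\widetilde s_{\widetilde m}$ is almost as close to $g$ as $\widehat s_m$ is, up to a factor and to the penalties. Moreover, the distance from $g$ to $s$ is exactly the stochastic error that the assumptions control. The triangle inequality then bounds the loss of $\widetilde s_{\widetilde m}$ directly.

Several earlier ideas are related to this one. In regression, it is classical to read $-\|\widehat s_m\|^2$ as a squared distance to the observed vector, up to a constant. See Massart and Rivoirard (2025), whose Claim 7 is a streamlined form of the cross term argument, without constraint. Lacour, Massart and Rivoirard (2017) compare every estimator to the most complex one in the collection. Auxiliary estimators indexed by a pair of tuning parameters are due to Goldenshluger and Lepski (2011). The closest statement we know is Lemma 2.1 of Comte and Johannes (2012), a pathwise bound obtained from triangle inequalities. It concerns a different, Lepski-type rule, with a monotone penalty and no constraint. The restriction of the noise to dimension $m\vee\widetilde m$ already appears in Comte and Dion (2017). Our contribution is the use of $g$, which handles selection and constraint in a single step.

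Section 2 states the general results. Section 3, which is not needed for (1.1), treats the multiplicative noise model. Section 4 contains some remarks and Section 5 the proofs. The proof of (1.1) consists of Sections 5.1 and 5.2.

## 2. The general inequality

### 2.1. Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mathbb R^+)$. The Laguerre functions $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, form an orthonormal basis of this space, and $|\varphi_j|\le\varphi_j(0)=\sqrt2$. We set $\mathcal S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$ and $\mathcal M_n=\{1,\dots,m_{\max}\}$. The sample size is $n\ge2$.

### 2.2. Estimators and assumptions

The target function and the estimated coefficients satisfy the following conditions.

**(A1)** $s\in\mathbb L^2(\mathbb R^+)$, and $\widehat a_j$ is an unbiased estimator of $a_j=\langle s,\varphi_j\rangle$ for each $j$.

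**(A2)** $\sum_{j\ge0}|a_j|<\infty$ and $s(0)=\sqrt2\sum_{j\ge0}a_j=c$.

Define

$$
s_m=\sum_{j<m}a_j\varphi_j,\qquad \widehat s_m=\sum_{j<m}\widehat a_j\varphi_j,\qquad W_m=\|\widehat s_m-s_m\|^2,\qquad B_m=\frac1m\Big(\sum_{j\ge m}a_j\Big)^2 .
$$

The constrained estimator, which satisfies $\widetilde s_m(0)=c$, is

$$
\widetilde s_m=\widehat s_m-K_m\sum_{j<m}\varphi_j,\qquad K_m=\frac1m\Big(\sum_{j<m}\widehat a_j-\frac c{\sqrt2}\Big).
$$

Let $\mathrm{pen}_1\ge0$ be a deterministic penalty and $\widehat{\mathrm{pen}}_1$ a data-driven one. The additional penalty is

$$
\widehat{\mathrm{pen}}_2(m)=\frac m2K_m^2=\frac12\|\widetilde s_m-\widehat s_m\|^2 .
$$

The dimensions selected without and with the constraint are

$$
\widehat m\in\operatorname*{argmin}_{m\in\mathcal M_n}\big\{-\|\widehat s_m\|^2+\widehat{\mathrm{pen}}_1(m)\big\},\qquad
\widetilde m\in\operatorname*{argmin}_{m\in\mathcal M_n}\big\{-\|\widehat s_m\|^2+\widehat{\mathrm{pen}}_1(m)+\widehat{\mathrm{pen}}_2(m)\big\}.
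$$

For a random index $k\in\mathcal M_n$ and a number $\rho_n\geq 0$, we consider the following condition.

**(A3)$(k)$** For all $m\in\mathcal M_n$, we have $\mathbb E\,\widehat{\mathrm{pen}}_1(m)\le2\,\mathrm{pen}_1(m)$ and

$$
\mathbb E\big(4W_{m\vee k}-\mathrm{pen}_1(m\vee k)\big)_++\mathbb E\big(\mathrm{pen}_1(k)-\widehat{\mathrm{pen}}_1(k)\big)_+\le\rho_n .
$$

This gathers conditions (2.14), (2.16) and (2.17) of Comte and Dion (2017). Indeed, their empirical process is $\nu_n(t)=\langle t,\widehat s_{m_{\max}}-s_{m_{\max}}\rangle$, and the supremum of $\nu_n^2$ over the unit sphere of $\mathcal S_r$ is $W_r$. Their conditions therefore give (A3) with

$$
\rho_n=\frac{4C+C'\log^a(n)}n,\qquad a\in\{0,1,2\}.\tag{2.1}
$$

Conditions (2.14) and (2.17) are displayed there with $k=\widehat m$, but the proof of Theorem 2.5 applies both with $k=\widetilde m$. We take them in this second sense. No other reading is possible, since (1.1) is false if they hold only at $\widehat m$ (Remark 2.4).

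### 2.3. Model selection

The core of the argument is deterministic.

**Proposition 2.1.** *Let $s\in\mathbb L^2(\mathbb R^+)$. For every outcome and every $m\in\mathcal M_n$,*

$$
\|\widetilde s_{\widetilde m}-s\|^2\le\frac92\|s-s_m\|^2+3\Big[\widehat{\mathrm{pen}}_2(m)+\widehat{\mathrm{pen}}_1(m)+4W_{m\vee\widetilde m}-\widehat{\mathrm{pen}}_1(\widetilde m)\Big].\tag{2.2}
$$

Taking expectations gives the main result.

**Theorem 2.2.** *Under (A1), (A2) and (A3)$(\widetilde m)$,*

$$
\mathbb E\|\widetilde s_{\widetilde m}-s\|^2\le\frac32\inf_{m\in\mathcal M_n}\Big\{3\|s-s_m\|^2+\mathbb EW_m+B_m+6\,\mathrm{pen}_1(m)\Big\}+3\rho_n .\tag{2.3}
$$

*In particular, if $\rho_n$ is given by (2.1), then (1.1) holds with $3/2$ in place of $2$ and $C'''=25C+3C'$.*

The same auxiliary function gives the classical bound for the unconstrained estimator, which is inequality (2.18) of Comte and Dion (2017).

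**Proposition 2.3.** *Under (A1) and (A3)$(\widehat m)$,*

$$
\mathbb E\|\widehat s_{\widehat m}-s\|^2\le3\inf_{m\in\mathcal M_n}\big\{\|s-s_m\|^2+2\,\mathrm{pen}_1(m)\big\}+2\rho_n.\tag{2.4}
$$

**Remark 2.4.** Condition (A3)$(\widehat m)$ does not imply (1.1). Take $n\ge3$, $s=0$, $c=0$ and $\mathcal M_n=\{1,2,3\}$. With $\varepsilon$ a symmetric random sign and $\delta=n^{-1/2}$, let

$$
(\widehat a_0,\widehat a_1,\widehat a_2)=\varepsilon\,(\delta,\,1,\,-1-\delta),\qquad \widehat a_j=0\ \text{ for } j\ge3.
$$

Then $W_m=\|\widehat s_m\|^2$ is deterministic and $W_1=1/n$. Choose the increasing penalties $\mathrm{pen}_1(m)=4W_m$ and $\widehat{\mathrm{pen}}_1(m)=W_m+m/(8n)$. We get $\widehat m=1$, and (A3)$(\widehat m)$ holds with $\rho_n=3/n$. The criterion defining $\widetilde m$ takes the values

$$
\frac5{8n},\qquad\frac1{4n}+\frac{(1+\delta)^2}4,\qquad\frac3{8n},
$$

so $\widetilde m=3$. As $K_3=0$, the risk of $\widetilde s_{\widetilde m}$ is $W_3>2$. However, the choice $m=1$ bounds the right-hand side of (1.1) by $(54+C'''\log^a n)/n$, which tends to $0$.

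## 3. Application to the multiplicative noise model

We observe an i.i.d. sample $Y_i=X_iU_i$, $1\le i\le n$. Here $X_i\ge0$ has density $f$ and survival function $S$, and $U_i$ is uniform on $[0,1]$ and independent of $X_i$. Set $\mu=\mathbb EY_1=\mathbb EX_1/2$ and $\bar Y_n=n^{-1}\sum_iY_i$. The estimators and data-driven penalties below are those of Comte and Dion (2017, Section 4), where the corresponding oracle inequalities are derived from Talagrand's inequality.

### 3.1. Density

Let $s=f$, $\mathcal M_n=\{m:1\le m\le\sqrt n\}$, and $\widehat a_j=n^{-1}\sum_i\big(\varphi_j(Y_i)+Y_i\varphi_j'(Y_i)\big)$. The penalties are

$$
\mathrm{pen}_1(m)=\kappa\frac{m\log(2+m)}n(1+2\mu m),\qquad\widehat{\mathrm{pen}}_1(m)=\kappa\frac{m\log(2+m)}n(1+4\bar Y_nm).
$$

**Theorem 3.1.** *Assume that $f\in\mathbb L^2(\mathbb R^+)$, $\mathbb EX_1^2<\infty$ and $\kappa\ge384$. Then (A1) holds, and (A3)$(k)$ holds for every random index $k$ with $\rho_n=C_1\log(n)/n$, where $C_1$ depends only on $\kappa$, $\mu$ and $\mathbb EY_1^2$. Hence (2.4) holds, and so does (2.3) under (A2).*

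### 3.2. Survival function

Let $s=S$, $\mathcal M_n=\{1,\dots,n\}$, $\Phi_j(y)=\int_0^y\varphi_j$, and $\widehat a_j=n^{-1}\sum_i\big(\Phi_j(Y_i)+Y_i\varphi_j(Y_i)\big)$. The penalties are

$$
\mathrm{pen}_1(m)=\kappa\mu\frac mn,\qquad\widehat{\mathrm{pen}}_1(m)=2\kappa\bar Y_n\frac mn .
$$

**Theorem 3.2.** *Assume that $\mathbb EX_1^4<\infty$ and $\kappa\ge56$. Then (A1) holds, and (A3)$(k)$ holds for every random index $k$ with $\rho_n=C_2\log(n)/n$, where $C_2$ depends only on $\kappa$, $\mu$ and $\mathbb EY_1^4$. Hence (2.4) holds, and so does (2.3) under (A2) with $c=1$.*

These two results recover Theorems 4.3 and 4.7 of Comte and Dion (2017). In the second, the remainder $\log^2(n)/n$ is reduced to $\log(n)/n$.

## 4. Concluding remarks

The proof of Proposition 2.1 uses only the orthonormality of the basis and the two facts $\widetilde s_m\in\mathcal S_m$ and $\widehat{\mathrm{pen}}_2(m)=\frac12\|\widetilde s_m-\widehat s_m\|^2$. Inequality (2.2) thus holds for any correction inside $\mathcal S_m$ which is penalized in this way. Examples are a constraint at another point, several constraints, or nonnegativity. The form of the constraint matters only in the computation of $\mathbb E\,\widehat{\mathrm{pen}}_2(m)$. No monotonicity of the penalties is needed.

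Comte and Dion (2017) also apply their theorem to direct observations and to the convolution model. We have not revisited the verification of (A3) in those two settings.

## 5. Proofs

### 5.1. Proof of Proposition 2.1

Write $k=\widetilde m$ and $r=m\vee k$, and set

$$
g=s+\widehat s_r-s_r,\qquad\text{so that}\qquad\|g-s\|^2=W_r .
$$

The first $r$ coefficients of $g$ are $\widehat a_0,\dots,\widehat a_{r-1}$. For $\ell\le r$, the orthogonal projection of $g$ on $\mathcal S_\ell$ is therefore $\widehat s_\ell$, and $\|g-\widehat s_\ell\|^2=\|g\|^2-\|\widehat s_\ell\|^2$. With $\Delta=\widehat{\mathrm{pen}}_2(m)+\widehat{\mathrm{pen}}_1(m)-\widehat{\mathrm{pen}}_1(k)$, the definition of $k$ thus gives

$$
\|g-\widehat s_k\|^2+\widehat{\mathrm{pen}}_2(k)\le\|g-\widehat s_m\|^2+\Delta\le\|g-s_m\|^2+\Delta .\tag{5.1}
$$

Since $\widetilde s_k\in\mathcal S_k$, Pythagoras' theorem gives $\|g-\widetilde s_k\|^2=\|g-\widehat s_k\|^2+2\,\widehat{\mathrm{pen}}_2(k)$, which is at most twice the left-hand side of (5.1). We now apply twice the inequality $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$, which is a rewriting of $\|x-2y\|^2\ge0$:

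$$
\begin{aligned}
\|\widetilde s_k-s\|^2&\le\tfrac32\|\widetilde s_k-g\|^2+3W_r\\
&\le3\|g-s_m\|^2+3\Delta+3W_r\\
&\le\tfrac92\|s-s_m\|^2+3\Delta+12W_r .
\end{aligned}
$$

This is (2.2). $\square$

### 5.2. Proof of Theorem 2.2

Fix $m$ with $\mathbb EW_m<\infty$, as other values do not contribute to the infimum. We take expectations in (2.2). With $k=\widetilde m$, we have $\mathrm{pen}_1(m\vee k)\le\mathrm{pen}_1(m)+\mathrm{pen}_1(k)$, so (A3)$(k)$ gives

$$
\mathbb E\big[\widehat{\mathrm{pen}}_1(m)+4W_{m\vee k}-\widehat{\mathrm{pen}}_1(k)\big]\le3\,\mathrm{pen}_1(m)+\rho_n .\tag{5.2}
$$

By (A2), $mK_m=\sum_{j<m}(\widehat a_j-a_j)-\sum_{j\ge m}a_j$. The first sum is centred by (A1), and its square is at most $mW_m$ by the Cauchy–Schwarz inequality. Hence

$$
2\,\mathbb E\,\widehat{\mathrm{pen}}_2(m)=m\,\mathbb EK_m^2\le\mathbb EW_m+B_m .
$$

Inserting these two bounds in (2.2) gives (2.3). The last assertion follows from $\mathbb E\|\widehat s_m-s\|^2=\|s-s_m\|^2+\mathbb EW_m$ and from $12\le25\log^a(n)$ for $n\ge2$. $\square$

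### 5.3. Proof of Proposition 2.3

Define $r$ and $g$ as in Section 5.1, now with $k=\widehat m$. Then (5.1) holds with the terms $\widehat{\mathrm{pen}}_2$ removed, and

$$
\|\widehat s_k-s\|^2\le2\|\widehat s_k-g\|^2+2W_r\le3\|s-s_m\|^2+2\big[\widehat{\mathrm{pen}}_1(m)+4W_r-\widehat{\mathrm{pen}}_1(k)\big].
$$

We conclude with (5.2), which holds for any $k$ satisfying (A3)$(k)$. $\square$

### 5.4. Preliminaries for Theorems 3.1 and 3.2

Given $X_1=x$, the variable $Y_1$ is uniform on $[0,x]$. Integrating in $y$ gives two known relations (see Comte and Dion, 2017, Section 4.1): for $t\in\{\varphi_j,\Phi_j\}$ and $h\in\mathbb L^2(\mathbb R^+)$,

$$
\mathbb E[t(Y_1)+Y_1t'(Y_1)]=\mathbb E\,t(X_1),\qquad\mathbb E[Y_1^2h^2(Y_1)]\le2\mu\|h\|^2 .\tag{5.3}
$$

The first shows that the $\widehat a_j$ are unbiased in both problems. Also $\|S\|^2\le\mathbb EX_1<\infty$, so (A1) holds.

In both problems $\mathbb E\,\widehat{\mathrm{pen}}_1\le2\,\mathrm{pen}_1$, and for all $m\in\mathcal M_n$,

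$$
\big(\mathrm{pen}_1(m)-\widehat{\mathrm{pen}}_1(m)\big)_+\le2\kappa\log(2+\sqrt n)\,(\mu-2\bar Y_n)_+\le2\kappa\log(2+\sqrt n)\,\frac{(\bar Y_n-\mu)^2}\mu .
$$

The right-hand side has expectation $2\kappa\log(2+\sqrt n)\operatorname{Var}(Y_1)/(n\mu)$. It therefore remains to prove that

$$
R_n:=\mathbb E\max_{m\in\mathcal M_n}\big(4W_m-\mathrm{pen}_1(m)\big)_+=O\big(\log(n)/n\big).
$$

### 5.5. Proof of Theorem 3.1

We bound the coefficients one at a time, as is usual for thresholding estimators. Let $\psi_j(y)=(y\varphi_j(y))'$. The recurrences for Laguerre polynomials (Abramowitz and Stegun, 1966, Chapter 22) give, with $\varphi_{-1}=0$,

$$
\varphi_j'=-\varphi_j-2\sum_{i<j}\varphi_i,\qquad2\psi_j=-j\varphi_{j-1}+\varphi_j+(j+1)\varphi_{j+1}.
$$

Thus $\|\varphi_j'\|^2=1+4j$ and $|\psi_j|\le\sqrt2(j+1)$. Put $w_j=1+2\mu(j+1)$. By (5.3),

$$
\mathbb E\psi_j^2(Y_1)\le4+4\mu(1+4j)\le8w_j .
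$$

For $j<m_{\max}$, we also have $|\psi_j-a_j|\le3\sqrt n$. Theorem A.1, applied with $x=\sqrt{u/(4n)}$, gives

$$
\mathbb P\big(4n(\widehat a_j-a_j)^2>u\big)\le2\exp\Big(-\frac u{64w_j+4\sqrt u}\Big)\le2e^{-u/(128w_j)}+2e^{-\sqrt u/8}.
$$

Let $\tau_j=\kappa w_j\log(3+j)$. Then $\sum_{j<m}\tau_j\le n\,\mathrm{pen}_1(m)$ for every $m$. Moreover $\tau_j\ge\mu(j+1)$, so at most $u/\mu$ indices satisfy $\tau_j\le u$. Integrating the tail bound over $u>\tau_j$ and summing, we get

$$
nR_n\le\sum_{j<m_{\max}}\mathbb E\big(4n(\widehat a_j-a_j)^2-\tau_j\big)_+\le256\sum_{j\ge0}\frac{w_j}{(3+j)^{\kappa/128}}+\frac2\mu\int_0^\infty ue^{-\sqrt u/8}\,du .
$$

For $\kappa\ge384$, the right-hand side is bounded by a finite constant depending only on $\mu$. $\square$

### 5.6. Proof of Theorem 3.2

Here a variance computation suffices. Fix $1\le d\le2n$. Let $\Psi(y)=(\Phi_j(y)+y\varphi_j(y))_{j<d}$ and $Z_i=\Psi(Y_i)-\mathbb E\Psi(Y_i)$. Then $W_d=|n^{-1}\sum_iZ_i|^2$, where $|\cdot|$ is the Euclidean norm.

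For $t\in\mathcal S_d$ with $\|t\|=1$, the Cauchy–Schwarz inequality and (5.3) give

$$
\mathbb E\Big(\int_0^{Y_1}t+Y_1t(Y_1)\Big)^2\le2\mu+4\mu=6\mu .
$$

The eigenvalues of the covariance matrix $\Gamma$ of $Z_1$ are thus at most $6\mu$, and $\mathbb EW_d=\operatorname{tr}(\Gamma)/n\le6\mu d/n$.

By Bessel's inequality, $\sum_j\Phi_j^2(y)\le y$, so $|\Psi(y)|^2\le2y+4dy^2$. Consequently $\mathbb E|Z_1|^4\le\Lambda d^2$, with $\Lambda=16\,\mathbb E(2Y_1+4Y_1^2)^2$.

The variables $|Z_i|^2$ and $Z_i\cdot Z_l$, $i<l$, are pairwise uncorrelated, and $\mathbb E(Z_1\cdot Z_2)^2=\operatorname{tr}(\Gamma^2)$. Expanding $W_d$, we obtain

$$
\operatorname{Var}(W_d)\le\frac{\mathbb E|Z_1|^4}{n^3}+\frac{2\operatorname{tr}(\Gamma^2)}{n^2}\le(2\Lambda+72\mu^2)\frac d{n^2}.
$$

The inequality $(x-b)_+\le x^2/(4b)$, with $x=W_d-\mathbb EW_d$ and $b=\mu d/n$, now gives

$$
\mathbb E\Big(W_d-\frac{7\mu d}n\Big)_+\le\frac{2\Lambda+72\mu^2}{4\mu n}.
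$$

For $m\le n$, let $d$ be the power of two such that $m\le d<2m$. As $W_m\le W_d$ and $\kappa\ge56$, we have $4W_m-\mathrm{pen}_1(m)\le4(W_d-7\mu d/n)$. At most $2+\log_2n$ values of $d$ occur, so

$$
R_n\le(2+\log_2n)\,\frac{2\Lambda+72\mu^2}{\mu n}.\qquad\square
$$

## Appendix A. Bernstein's inequality

The following classical result (see Massart, 2007, Chapter 2) is used only for Theorem 3.1.

**Theorem A.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centred real random variables with $\mathbb E\xi_1^2\le v$ and $|\xi_1|\le b$. For all $x>0$,*

$$
\mathbb P\Big(\Big|\frac1n\sum_{i=1}^n\xi_i\Big|\ge x\Big)\le2\exp\Big(-\frac{nx^2}{2v+2bx/3}\Big).
$$
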